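\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\dGAB}{d_{\mathrm{GAB}}}
\newcommand{\ind}[1]{\boldsymbol{1}_{#1}}

\title{Characterization of Generalized Alpha-Beta Divergences\\ by a Divided Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized alpha-beta (GAB) family contains many of the divergences used in robust inference. Its members depend on two real hyperparameters $\alpha,\beta$ and a generating function $\psi$. Roy, Basu, Ghosh and Basu showed that, for $\alpha+\beta\notin\{0,1\}$, a member is a valid divergence exactly when $\psi(e^x)$ is strictly increasing and convex. We give a short, self-contained proof that does not distinguish the signs of the hyperparameters. The divergence, including its limiting forms, is the second divided difference of $t\mapsto\psi(\int p^tq^{\alpha+\beta-t})$ at $0$, $\alpha$ and $\alpha+\beta$. Sufficiency then follows from H\"older's inequality, and necessity from one family of two-step probability densities. The argument also determines when the divergence vanishes on sub-probability distributions, a point on which the original statement needs a correction.
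\end{abstract}

\section{Introduction}\label{sec:intro}

Minimum divergence inference requires a discrepancy measure that is positive whenever the model differs from the true distribution. Many such measures are built from integrals of powers of the two densities. Examples are the density power divergence \citep{basu1998}, its logarithmic counterpart \citep{jones2001} and the alpha-beta divergence \citep{cichocki2011}. Passing each integral through a function $\psi$ gives the generalized alpha-beta (GAB) family of \citet{roy2025}. Their main result, Theorem~4.2 of that paper, says that for $\alpha+\beta\notin\{0,1\}$ one obtains a valid divergence if and only if $\psi(e^x)$ is strictly increasing and convex. It extends the result of \citet{ray2023} for $\alpha=1$, $\beta>0$.

The purpose of this paper is to simplify the proof of that theorem. We use two observations. First, the GAB divergence is a second divided difference. A divided difference is symmetric in its nodes, so the signs of $\alpha$, $\beta$ and $\alpha+\beta$, which only decide the order of the nodes, play no part. Second, two-step probability densities make $\int p^tq^{\alpha+\beta-t}$ equal to any prescribed sum $Ae^{at}+Be^{-at}$ with $A,B>0$ and $a\neq0$. Removing one term forces convexity, and balancing the two terms forces monotonicity.

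Section~\ref{sec:prelim} fixes notation and reviews the earlier proofs. Section~\ref{sec:gab} gives the divided difference representation, and Section~\ref{sec:analysis} states the characterization. The proofs are in Appendix~\ref{app:proofs}; that of the main theorem occupies Sections~\ref{app:rep} and~\ref{app:main} and uses no result from the divergence literature.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $\alpha,\beta\in\R$ and $s:=\alpha+\beta\notin\{0,1\}$. Except in Proposition~\ref{prop:rough}, we take $\psi\in C^1([0,\infty))$. We write $\Psi(x):=\psi(e^x)$ for $x\in\R$. The sub-probability distributions $P,Q$ have densities $p,q$ with respect to a measure $\mu$ on an alphabet $\mathcal A$. Integrals are taken with respect to $\mu$ over $S:=\{p+q>0\}$, with $0^0=1$, $0\ln0=0$ and $0^t=\infty$ for $t<0$.

The \emph{nodes} $t_0\le t_1\le t_2$ are the numbers $0,\alpha,s$ in increasing order, and $I:=[t_0,t_2]$. Since $s\ne0$, we have $t_0<t_2$. For $g:I\to\R$, let $g[t,t']$ be the slope of the chord between $t$ and $t'$, with $g[t,t]:=g'(t)$. The second divided difference of $g$ is
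\begin{equation}\label{eq:delta}
 \Delta g:=\frac{g[t_1,t_2]-g[t_0,t_1]}{t_2-t_0}.
\end{equation}
A one-sided derivative is needed only if a node is repeated, that is, if $\alpha\beta=0$. The functional $\Delta$ is linear and vanishes on affine functions. Moreover,
\begin{equation}\label{eq:convex}
 \text{if $g$ is convex on $I$, then $\Delta g\ge0$, with equality exactly when $g$ is affine on $I$.}
\end{equation}
Indeed, the chord slopes of a convex function are nondecreasing, and its graph over $I$ lies between the two lines through $(t_1,g(t_1))$ with slopes $g[t_0,t_1]$ and $g[t_1,t_2]$.

\subsection{Existing characterization results}\label{sec:existing}

For $\alpha=1$ and $\beta>0$, \citet{ray2023} prove sufficiency by combining H\"older's inequality with the convexity of $\Psi$. For necessity they use densities proportional to $x^\gamma\ind{(0,\theta)}(x)$ and let $\gamma$ approach the threshold of integrability. This gives a convexity inequality with one fixed weight, which auxiliary lemmas turn into convexity. \citet[Theorems~6 and~7]{kobayashi2025} carries their argument over to unnormalized densities, and observes that proportional densities can then have zero divergence.

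\citet{roy2025} treat general hyperparameters by splitting each direction into five cases, two of which follow from others by duality. Their necessity proof uses shifted uniform, power and Gaussian densities. It has further subcases, handled by rescaling the hyperparameters, and it invokes a fixed-weight convexity lemma of \citet{ray2023}.

We keep two ideas from this work. One is the combination of H\"older's inequality with the convexity of $\Psi$, in~\eqref{eq:chain} below. The other is to detect a failure of convexity at the leftmost point of greatest height above a chord. This device is classical \citep[Chapter~III]{hardy1952} and also appears in the appendix of \citet{ray2023}.

\section{Generalized Alpha-Beta divergence}\label{sec:gab}

\subsection{Definition of the GAB divergence}

Given $P$ and $Q$, put
\[
 M(t):=\int p^tq^{s-t},\qquad\text{so that}\qquad
 M(0)=\int q^s,\quad M(\alpha)=\int p^\alpha q^\beta,\quad M(s)=\int p^s.
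\]
Also write $\dKL(P^s,Q^s):=\int p^s\ln(p^s/q^s)$. In this notation, the definition of \citet[Eqs.~(5)--(6)]{roy2025} reads
\begin{equation}\label{eq:gab}
 \dGAB(P,Q)=
 \begin{cases}
 \dfrac{\psi(M(s))}{\beta s}+\dfrac{\psi(M(0))}{\alpha s}-\dfrac{\psi(M(\alpha))}{\alpha\beta},&\alpha\beta\ne0,\\[2ex]
 s^{-2}\bigl[\psi'(M(s))\,\dKL(P^s,Q^s)-\psi(M(s))+\psi(M(0))\bigr],&\beta=0,\\[1ex]
 s^{-2}\bigl[\psi'(M(0))\,\dKL(Q^s,P^s)-\psi(M(0))+\psi(M(s))\bigr],&\alpha=0.
 \end{cases}
\end{equation}
We call $(P,Q)$ \emph{admissible} if the integrals in the relevant line are finite. The densities may vanish and may have different supports.

\subsection{Connection to divided differences}

For distinct nodes, \eqref{eq:delta} expands to the symmetric expression $\sum_i g(t_i)/\prod_{j\ne i}(t_i-t_j)$. With a double node $u$ and a simple node $v$, in either order, it equals $(g[u,v]-g'(u))/(v-u)$. Hence
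\begin{equation}\label{eq:expand}
 \Delta g=
 \begin{cases}
 \dfrac{g(s)}{\beta s}+\dfrac{g(0)}{\alpha s}-\dfrac{g(\alpha)}{\alpha\beta},&\alpha\beta\ne0,\\[2ex]
 s^{-2}\bigl[sg'(s)-g(s)+g(0)\bigr],&\beta=0,\\[1ex]
 s^{-2}\bigl[-sg'(0)-g(0)+g(s)\bigr],&\alpha=0.
 \end{cases}
\end{equation}
Comparison with~\eqref{eq:gab} leads to the identity on which the paper rests.

\begin{lemma}\label{lem:rep}
For every admissible pair, $M$ is finite on $I$ and
\begin{equation}\label{eq:rep}
 \dGAB(P,Q)=\Delta(\psi\circ M).
\end{equation}
\end{lemma}

Up to the factor $s^{-2}$, the quantity $\Delta g$ is the scaled Jensen gap of \citet{zhang2004} with skew parameter $\alpha/s$. R\'enyi and alpha divergences are known to be Jensen gaps of the log-partition and partition functions of an exponential family \citep{brekelmans2021,nielsen2023}. Identity~\eqref{eq:rep} carries this viewpoint to general $s$ and $\psi$.

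\section{Theoretical analysis of GAB divergence}\label{sec:analysis}

\subsection{Characterization of the GAB divergence}

Following \citet[Section~4.1]{roy2025}, we call $\dGAB$ a \emph{valid divergence} if, for every $(\mathcal A,\mu)$, it is nonnegative on admissible pairs of sub-probability distributions, and vanishes on an admissible pair of probability distributions exactly when $P=Q$.

A very small class of pairs suffices to test this. For $L,N>0$ and $\theta\in(0,1)\setminus\{1/2\}$, a \emph{two-step pair} consists of the distinct probability densities
\begin{equation}\label{eq:pair}
 p=\frac{\theta}{L}\ind{(0,L]}+\frac{1-\theta}{N}\ind{(L,L+N]},
 \qquad
 q=\frac{1-\theta}{L}\ind{(0,L]}+\frac{\theta}{N}\ind{(L,L+N]}
\end{equation}
with respect to Lebesgue measure. Such a pair is admissible for all $\alpha,\beta$.

\begin{theorem}\label{thm:main}
Let $\psi\in C^1([0,\infty))$ and $\alpha+\beta\notin\{0,1\}$. The following are equivalent.
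\begin{enumerate}[(a)]
 \item $\Psi$ is strictly increasing and convex.
 \item $\dGAB$ is a valid divergence.
 \item $\dGAB(P,Q)>0$ for every two-step pair.
\end{enumerate}
Suppose these hold, and let $P\neq Q$ be an admissible pair of sub-probability distributions. Then $\dGAB(P,Q)=0$ if and only if $P=cQ$ for some $c>0$ and $\Psi$ is affine on the interval $\ln M(I)$. No such pair exists if and only if $\Psi$ is strictly convex.
\end{theorem}

The equivalence of (a) and (b) is the characterization of \citet{roy2025}. By (c), it remains true if validity is required only for probability densities on the real line. For $\alpha=1$, $\beta>0$, the equality case is due to \citet{kobayashi2025}. Three comments relate the theorem to its original wording.

\begin{enumerate}
\item The word ``nonnegative'' in the original statement has to be read as in (b), since a constant $\psi$ gives $\dGAB\equiv0$. Lemmas~\ref{lem:suff} and~\ref{lem:nec} also settle the literal reading: $\dGAB\ge0$ on all admissible pairs if and only if $\Psi$ is nondecreasing and convex.

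\item The original statement ends by asserting that the divergence vanishes only when its arguments agree. This holds for probability distributions, but for sub-probability distributions it needs strict convexity. For example, let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\ln x$ on $[1,\infty)$. This function is $C^1$ and satisfies (a). With $\alpha=\beta=1$, $p=4\cdot\ind{(0,1/4)}$ and $q=p/2$, we get $\dGAB(P,Q)=\frac12\psi(4)+\frac12\psi(1)-\psi(2)=0$.

\item Nothing is lost by restricting to admissible pairs. Under (a) we have $\psi(x)\to\infty$ as $x\to\infty$, and with $\psi(\infty)=\infty$ any other pair makes~\eqref{eq:gab} either $+\infty$ or undefined. For $\alpha\beta\ne0$, this is because only the middle node has a negative coefficient, and $M(t_1)$ is finite when $M(t_0)$ and $M(t_2)$ are (Section~\ref{app:rep}). For $\alpha\beta=0$, it is because $\psi'>0$ on $(0,\infty)$ and $x\ln(x/y)\ge x-y$.
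\end{enumerate}

\subsection{Generating functions without smoothness}

When $\alpha\beta\neq0$, the definition~\eqref{eq:gab} involves no derivative. \citet{ray2023} assume no regularity in their setting, and \citet{roy2025} remark that a more involved argument would remove it in theirs. Our proof needs only a few additional lines. The result covers generators such as $\psi=\ln$ that are singular at the origin.

\begin{proposition}\label{prop:rough}
Let $\alpha\beta\ne0$ and $\alpha+\beta\notin\{0,1\}$, and let $\psi:(0,\infty)\to\R$ be any function. Then (a), (b) and (c) remain equivalent, with (b) restricted to pairs satisfying $\mu(pq>0)>0$, so that $\psi(0)$ does not occur.
\end{proposition}

\section{Conclusion}

The GAB divergence measures the convexity of $\psi\circ M$ at three nodes. The function $M$ is always log-convex, and two-step densities supply enough such functions to force $\Psi$ to be increasing and convex. The argument also explains the two excluded values of $\alpha+\beta$. The condition $s\ne0$ keeps the nodes $0$ and $s$ apart. The condition $s\ne1$ lets the lengths $L,N$ in~\eqref{eq:pair} rescale the two terms of $M$ while the total mass stays equal to one. \citet{roy2025} treat $s\in\{0,1\}$ in separate theorems, which we have not considered here.

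\appendix

\section{Proofs of the Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

Let $w_t:=p^tq^{s-t}$. Since $M(t_0)$ and $M(t_2)$ are finite, we may discard a null set and assume that $w_{t_0}$ and $w_{t_2}$ are finite on $S$. Then, for $t,t'\in I$ and $0<\lambda<1$, we have on $S$
\begin{equation}\label{eq:w}
 w_{\lambda t+(1-\lambda)t'}=w_t^\lambda w_{t'}^{1-\lambda},\qquad
 w_{t_0}+w_{t_2}>0,\qquad
 w_{t_2}/w_{t_0}=(p/q)^{t_2-t_0}\in[0,\infty].
\end{equation}
This is clear where $pq>0$. Where $p=0$, finiteness forces $t_0=0$, so $w_t$ is positive at $t_0$ and zero on the rest of $I$. Where $q=0$, it forces $t_2=s$, so $w_t$ is positive at $t_2$ and zero on the rest of $I$. Thus~\eqref{eq:w} holds at these points too. By~\eqref{eq:w} and the arithmetic-geometric mean inequality, $t\mapsto w_t$ is convex on $I$. In particular, $M$ is finite on $I$.

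If $\alpha\beta\ne0$, then~\eqref{eq:gab} is~\eqref{eq:expand} with $g=\psi\circ M$. If $\beta=0$, convexity shows that $(w_s-w_t)/(s-t)$ moves monotonically from the integrable function $(w_s-w_0)/s$ to $p^s\ln(p/q)$ as $t$ goes from $0$ to $s$. Monotone convergence gives $sM'(s)=\dKL(P^s,Q^s)$. If $\alpha=0$, the same argument gives $-sM'(0)=\dKL(Q^s,P^s)$. In both cases the chain rule turns~\eqref{eq:expand} into~\eqref{eq:gab}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove one lemma for each direction.

\begin{lemma}\label{lem:suff}
If $\Psi$ is nondecreasing and convex, then $\dGAB(P,Q)\ge0$ for every admissible pair. If $\Psi$ is also strictly increasing, then equality implies $P=cQ$ for some $c>0$.
\end{lemma}

\begin{proof}
Let $g=\psi\circ M$. For $t,t'\in I$ and $0<\lambda<1$,
\begin{equation}\label{eq:chain}
 g(\lambda t+(1-\lambda)t')\le\psi\bigl(M(t)^\lambda M(t')^{1-\lambda}\bigr)\le\lambda g(t)+(1-\lambda)g(t').
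\end{equation}
The first step is H\"older's inequality applied to~\eqref{eq:w}, followed by the monotonicity of $\psi$. The second is the convexity of $\Psi$, or just the monotonicity of $\psi$ if $M(t)M(t')=0$. So $g$ is convex, and $\dGAB(P,Q)=\Delta g\ge0$.

Now let $\Psi$, and hence $\psi$, be strictly increasing, and suppose that $\Delta g=0$ with $P,Q$ not both zero. By~\eqref{eq:convex}, $g$ is affine, so both steps of~\eqref{eq:chain} are equalities for $(t,t',\lambda)=(t_0,t_2,\frac12)$. By~\eqref{eq:w}, at least one of $M(t_0)$ and $M(t_2)$ is positive, and the second equality then shows that both are. The first equality is the equality case of the Cauchy--Schwarz inequality, so $w_{t_2}/w_{t_0}$ is almost everywhere a constant in $(0,\infty)$. By~\eqref{eq:w}, so is $p/q$.
\end{proof}

\begin{lemma}\label{lem:nec}
If $\dGAB\ge0$ on all two-step pairs, then $\Psi$ is convex and nondecreasing. If $\dGAB>0$ on all of them, then $\Psi$ is also strictly increasing.
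\end{lemma}

\begin{proof}
For the pair~\eqref{eq:pair},
\begin{equation}\label{eq:M}
 M(t)=Ae^{at}+Be^{-at},\qquad
 a=\ln\frac{\theta}{1-\theta},\quad A=(1-\theta)^sL^{1-s},\quad B=\theta^sN^{1-s}.
\end{equation}
Since $s\neq1$, every choice of $a\ne0$ and $A,B>0$ occurs.

\smallskip\noindent\emph{Convexity:}
Let $B\downarrow0$ with $a$ and $A$ fixed. Then $M$ and $M'$ converge at the nodes to $Ae^{at}$ and its derivative. As $\psi$ is $C^1$, \eqref{eq:rep} gives
\begin{equation}\label{eq:affine}
 \Delta(\Psi\circ\ell)\ge0\quad\text{for every nonconstant affine function }\ell(t)=\ln A+at.
\end{equation}
Suppose that $\Psi$ is not convex. Subtracting the affine function of a suitable chord, we get a function $G$ that vanishes at the ends of a compact interval $J$ and has a positive maximum on $J$. Let $z$ be the leftmost maximizer; it is interior to $J$. Take $\ell(t)=z+a(t-t_1)$, with $a\neq 0$ so small that $\ell(I)\subset J$, and with its sign chosen so that $\ell(t_0)<z$ or $\ell(t_2)<z$. The function $h=G\circ\ell$ is maximal on $I$ at $t_1$, and $h'(t_1)=aG'(z)=0$. Therefore
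\[
 h[t_0,t_1]\ge0\ge h[t_1,t_2],
\]
and one inequality is strict because $z$ is leftmost. Hence $\Delta(\Psi\circ\ell)=\Delta h<0$, contradicting~\eqref{eq:affine}.

\smallskip\noindent\emph{Increasingness:}
For $\epsilon>0$, take $M(t)=\epsilon(e^t+e^{s-t})$ in~\eqref{eq:M}. Since $M(0)=M(s)$, formula~\eqref{eq:expand} gives
\[
 \dGAB(P,Q)=\Delta(\psi\circ M)=\psi'(\xi)\,\Delta M
\]
for some $\xi$ between $M(\alpha)$ and $M(s)$. For $\alpha\beta\neq0$ this is the mean value theorem applied to $[\psi(M(s))-\psi(M(\alpha))]/(\alpha\beta)$, and for $\alpha\beta=0$ it is the chain rule. By~\eqref{eq:convex}, $\Delta M>0$. So $\Psi'(\ln\xi)=\xi\psi'(\xi)$ is nonnegative, and is positive if $\dGAB(P,Q)>0$. As $\epsilon\downarrow0$ we have $\ln\xi\to-\infty$. Since $\Psi'$ is nondecreasing, it is nonnegative on all of $\R$, and positive under the strict hypothesis.
\end{proof}

If $P=Q$, then $M$ is constant and $\dGAB(P,Q)=0$. Proportional probability distributions are equal, so Lemma~\ref{lem:suff} gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate, and Lemma~\ref{lem:nec} gives (c)$\Rightarrow$(a).

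For the equality statement, Lemma~\ref{lem:suff} leaves only pairs $P=cQ\ne0$ with $c\ne1$. For these, $\psi(M(t))=\Psi(\ln M(0)+t\ln c)$. By~\eqref{eq:convex}, the divergence vanishes exactly when $\Psi$ is affine on the nondegenerate interval $\ln M(I)$. This is impossible if $\Psi$ is strictly convex. Otherwise $\Psi$ is affine near some point $x$, and it occurs when $Q$ is uniform on $(0,L)$ with $L^{1-s}=e^x$ and $c<1$ is close to $1$. \qed

\subsection{Proof of Proposition~\ref{prop:rough}}

For the pairs in question $M>0$ on $I$, and the nodes are distinct. So the proofs of~\eqref{eq:rep} and of (a)$\Rightarrow$(b)$\Rightarrow$(c) use neither $\psi(0)$ nor any derivative. Assume (c), and take $M(t)=\epsilon\cosh(a(t-s/2))$ in~\eqref{eq:M}, with $a,\epsilon>0$. Then
\[
 \frac{\psi(M(s))-\psi(M(\alpha))}{\alpha\beta}>0,
 \qquad
 \frac{M(s)}{M(\alpha)}=\frac{\cosh(a(\alpha+\beta)/2)}{\cosh(a(\alpha-\beta)/2)}.
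\]
As $a$ varies, the ratio takes every value in $(1,\infty)$ if $\alpha\beta>0$, and every value in $(0,1)$ if $\alpha\beta<0$. Since $\epsilon$ is arbitrary, $\psi$ is strictly increasing.

As in \citet{ray2023}, we now pass to a one-sided limit, $\Psi_+(x):=\lim_{y\downarrow x}\Psi(y)$. Letting $B\downarrow0$ in~\eqref{eq:M} gives~\eqref{eq:affine} for $\Psi_+$. This function is nondecreasing and right-continuous, hence upper semicontinuous, so the leftmost maximizer in the proof of Lemma~\ref{lem:nec} still exists. With distinct nodes that argument needs no derivative, and it shows that $\Psi_+$ is convex, hence continuous. Finally, $\Psi_+(x-\delta)\le\Psi(x)\le\Psi_+(x)$ for all $\delta>0$, so $\Psi=\Psi_+$. \qed

\end{document}
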